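# Canonical Belief Bases for the Logic of Cognitive Attitudes

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of de Lima, Lorini, Perrotin and Schwarzentruber that their Logic of Cognitive Attitudes is sound and complete for its belief base semantics. The proof covers the whole static language, with explicit and implicit belief and with complete and realistic attraction and repulsion, for any finite set of agents. It reads belief bases directly off maximal consistent sets, using one new atom per subformula and one further atom that every agent believes. No intermediate Kripke semantics and no model transformation is needed. The same construction yields finite models for consistent formulas, and models for consistent sets that leave infinitely many atoms unused.

## Introduction

What an agent believes and what it wants can both be described by a set of formulas, its belief base. In the framework of de Lima et al. (2024), the agent regards a state as possible when the state satisfies the whole base. It regards the state as attractive, or repulsive, when the state satisfies a condition that the base links to a reward, or to a punishment. Their Theorem 2 says that an axiom system called $\mathsf{LCA}$ derives exactly the validities of this semantics.

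The obstacle to completeness is that the accessibility relations cannot be chosen freely, since all three are computed from the same base. The original proof first sets this constraint aside and then restores it in stages. It introduces two auxiliary classes of Kripke structures and builds a finite canonical structure in the weaker one. It then duplicates worlds and redefines the relations, adds atoms that name the successor sets of each world, and finally converts worlds into states. Each of these four stages has its own induction on formulas. The argument is written for the language without repulsion, which is left to symmetry.

In this paper we show that the final model can be written down at once. The idea is to name formulas instead of sets of worlds. Each relevant formula $\psi$ receives an atom $q_\psi$. To make an agent implicitly believe $\psi$, we put $q_\psi$ in its base. To make it attracted to $\psi$, we put $q_\psi\to\mathsf{good}_i$ there. Realistic attraction is obtained by guarding this implication with an atom $e$ that everybody believes. Modal formulas that should be true then hold by construction, and the usual maximal consistent sets refute those that should be false. There is a single model and a single truth lemma, in which attraction and repulsion are present together.

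**Related work.** The closest work is the proof of de Lima et al. (2024), the only earlier proof of the theorem that we know. It adapts the method developed by Lorini (2018, 2020) for explicit and implicit belief. We share with it the ideas i) of controlling accessibility through new atoms in belief bases, which is due to Lorini, and ii) of using two copies of each world. Copying is also a familiar device for "window" modalities (Gargov, Passy, and Tinchev 1987). Our Lemma 1 is the standard existence lemma for boxes and windows (cf. Humberstone 1983), a version of which occurs in the original proof, and we prove it in full. Naming subformulas by atoms goes back to Tseitin (1968).

The differences come from applying this last device to belief bases. First, names are chosen before the model is built, so there is no need to obtain a finite model beforehand. Secondly, our two copies differ only in the value of $e$, so no relation has to be redefined. Thirdly, the set of relevant formulas need not be closed under the interaction axioms.

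The proofs are in the appendix. The only external result they use is Lindenbaum's lemma.

## Belief base semantics

This section and the next recall the definitions of de Lima et al. (2024).

### States

Let $\mathit{Agt}=\{1,\dots,n\}$ be the set of agents. Let $\mathit{Atm}$ be a countably infinite set of atoms, among which are distinct atoms $\mathsf{good}_i$ and $\mathsf{bad}_i$ for each agent $i$. The language $\mathcal L_0$ of explicit belief is

$$\alpha ::= p \mid \neg\alpha \mid \alpha\wedge\alpha \mid \triangle_i\alpha .$$

The other connectives are abbreviations. In particular, $\alpha\to\beta$ stands for $\neg(\alpha\wedge\neg\beta)$.

**Definition 1 (State).** A state $S=((B_i)_{i\in \mathit{Agt}},V)$ consists of belief bases $B_i\subseteq\mathcal L_0$ and a valuation $V\subseteq \mathit{Atm}$. We put $S\models p$ iff $p\in V$, and $S\models\triangle_i\alpha$ iff $\alpha\in B_i$. The connectives are classical.

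### Accessibility relations

**Definition 2 (Alternatives).** For states $S=((B_i)_{i\in \mathit{Agt}},V)$ and $S'$:

- $S\,\mathcal E_i\,S'$ iff $S'\models\alpha$ for every $\alpha\in B_i$;
- $S\,\mathcal A_i\,S'$ iff $S'\models\alpha$ for some $\alpha$ with $(\alpha\to\mathsf{good}_i)\in B_i$;
- $S\,\mathcal R_i\,S'$ iff $S'\models\alpha$ for some $\alpha$ with $(\alpha\to\mathsf{bad}_i)\in B_i$.

### Models

**Definition 3 (Model).** The class $\mathbf M$ of models consists of the pairs $(S,U)$ where $U$ is a set of states, the context, and $S\in U$.

## Language

The language $\mathcal L$ adds implicit belief, complete attraction and repulsion, and realistic attraction and repulsion:

$$\varphi ::= \alpha \mid \neg\varphi \mid \varphi\wedge\varphi \mid \Box_i\varphi \mid ☺_i\varphi \mid ☹_i\varphi \mid [☺]_i\varphi \mid [☹]_i\varphi \qquad(\alpha\in\mathcal L_0).$$

**Definition 4 (Satisfaction).** Write $\|\varphi\|$ for $\{S'\in U:(S',U)\models\varphi\}$. The connectives are classical, and:

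- $(S,U)\models\alpha$ iff $S\models\alpha$;
- $(S,U)\models\Box_i\varphi$ iff every $S'\in U$ with $S\,\mathcal E_i\,S'$ is in $\|\varphi\|$;
- $(S,U)\models ☺_i\varphi$ iff $S\,\mathcal A_i\,S'$ for every $S'\in\|\varphi\|$;
- $(S,U)\models[☺]_i\varphi$ iff $S\,\mathcal A_i\,S'$ for every $S'\in\|\varphi\|$ with $S\,\mathcal E_i\,S'$.

The clauses for $☹_i$ and $[☹]_i$ are the last two with $\mathcal R_i$ in place of $\mathcal A_i$. A formula is valid if it holds in every model.

## Axiomatics

From now on $\circledcirc$ ranges over the window operators $☺_i$, $☹_i$, $[☺]_i$ and $[☹]_i$.

**Definition 5 (de Lima et al. 2024).** The system $\mathsf{LCA}$ consists of classical propositional logic, the axioms

$$
\begin{array}{ll}
\textbf{A1} & (\Box_i\varphi\wedge\Box_i(\varphi\to\psi))\to\Box_i\psi\\
\textbf{A2} & (\circledcirc\varphi\wedge\circledcirc(\neg\varphi\wedge\psi))\to\circledcirc\psi\\
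\textbf{A3} & \triangle_i\alpha\to\Box_i\alpha\\
\textbf{A4} & \triangle_i(\alpha\to\mathsf{good}_i)\to ☺_i\alpha\\
\textbf{A5} & \triangle_i(\alpha\to\mathsf{bad}_i)\to ☹_i\alpha\\
\textbf{A6} & ☺_i\varphi\to[☺]_i\varphi\\
\textbf{A7} & ☹_i\varphi\to[☹]_i\varphi\\
\textbf{A8} & \Box_i\varphi\to[☺]_i\neg\varphi\\
\textbf{A9} & \Box_i\varphi\to[☹]_i\neg\varphi\\
\textbf{A10} & [☺]_i\varphi\to\Box_i(\varphi\to\mathsf{good}_i)\\
\textbf{A11} & [☹]_i\varphi\to\Box_i(\varphi\to\mathsf{bad}_i)
\end{array}
$$

and the rules

$$\textbf{R1}\ \ \frac{\varphi}{\Box_i\varphi}\qquad\quad \textbf{R2}\ \ \frac{\varphi}{\circledcirc\neg\varphi}\qquad\quad \textbf{R3}\ \ \frac{\varphi\leftrightarrow\psi}{\circledcirc\varphi\leftrightarrow\circledcirc\psi}.$$

The result we reprove is the following.

**Theorem 1 (de Lima et al. 2024, Theorem 2).** *A formula of $\mathcal L$ is derivable in $\mathsf{LCA}$ if and only if it is valid in $\mathbf M$.*

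## Canonical belief bases

A set of formulas is consistent if $\mathsf{LCA}$ refutes no finite conjunction of its members. The letters $w,v$ denote maximal consistent subsets of $\mathcal L$ (MCSs). An MCS contains all theorems, is closed under modus ponens, and respects $\neg$ and $\wedge$. Lindenbaum's lemma says that every consistent set is included in an MCS (see Blackburn, de Rijke, and Venema 2001, Lemma 4.17).

Call a set $\Sigma\subseteq\mathcal L$ *admissible* if it is closed under subformulas, contains all $\mathsf{good}_i$ and $\mathsf{bad}_i$, and leaves infinitely many atoms unused. Here $\alpha$ counts as a subformula of $\triangle_i\alpha$. The last condition is automatic for finite $\Sigma$, which is the only case needed for Theorem 1.

Fix an admissible $\Sigma$. Choose pairwise distinct atoms $e$ and $q_\psi$, for $\psi\in\Sigma$, that do not occur in $\Sigma$. We call them the new atoms.

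**Definition 6 (Canonical context).** Each MCS $w$ determines two states $w^0$ and $w^1$. In both, the base of agent $i$ is the set $B_i^w$ consisting of $e$ and the formulas given by this table.

| For each formula in $w\cap\Sigma$ of the form | $B_i^w$ contains |
|---|---|
| $\triangle_i\alpha$ | $\alpha$ |
| $\Box_i\psi$ | $q_\psi$ |
| $☺_i\psi$ | $q_\psi\to\mathsf{good}_i$ |
| $☹_i\psi$ | $q_\psi\to\mathsf{bad}_i$ |
| $[☺]_i\psi$ | $(q_\psi\wedge e)\to\mathsf{good}_i$ |
| $[☹]_i\psi$ | $(q_\psi\wedge e)\to\mathsf{bad}_i$ |

The valuation of $w^0$ is

$$(w\cap\Sigma\cap \mathit{Atm})\cup\{q_\psi:\psi\in w\cap\Sigma\},$$

and that of $w^1$ is the same set with $e$ added. The canonical context is

$$U_\Sigma=\{w^k : w\text{ an MCS},\ k\in\{0,1\}\}.$$

As everybody believes $e$, no state $v^0$ is an epistemic alternative of a state in $U_\Sigma$. These states are therefore ignored by the realistic operators, but they still count for the complete ones.

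**Example 1.** Let $\Sigma$ consist of the special atoms and the subformulas of $[☺]_1p\wedge\neg ☺_1p\wedge\neg\Box_1\neg p$, and let $w$ contain this formula. Then $B_1^w=\{e,\ (q_p\wedge e)\to\mathsf{good}_1\}$. Every epistemic alternative in $U_\Sigma$ that satisfies $p$ also satisfies $q_p\wedge e$, so it is attractive. This verifies the first conjunct. Now take any $v$ containing $p$ and $\mathsf{good}_1$. The state $v^0$ is not attractive, which verifies the second conjunct. The state $v^1$ is an epistemic alternative, which verifies the third.

Completeness is an immediate consequence of the following truth lemma.

**Proposition 1.** *Let $\Sigma$ be admissible. For every $\varphi\in\Sigma$, every MCS $w$ and every $k\in\{0,1\}$,*

$$(w^k,U_\Sigma)\models\varphi\quad\text{iff}\quad\varphi\in w.$$

Two further facts can be read off the construction.

**Proposition 2.**

1. *Let $\varphi$ be a consistent formula with $s$ subformulas, and let $m=s+2n$. Then $\varphi$ has a model with at most $2^{m+1}$ states, in which all valuations are finite and each belief base has at most $m+1$ elements.*
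2. *Every consistent subset of $\mathcal L$ that leaves infinitely many atoms unused has a model. This is false for arbitrary consistent sets.*

## Conclusion

We have proved the completeness of $\mathsf{LCA}$ without leaving the belief base semantics. Once subformulas have names, each modal formula is implemented by one explicit belief, and a single atom separates realistic from complete attitudes. For a given formula, the model uses one auxiliary atom per member of $\Sigma$ and one more, whereas the earlier construction uses new atoms for every agent at every world. Like the original theorem, our result concerns the static language and the class $\mathbf M$ of all models. It does not address belief change operators or contexts generated by a fixed vocabulary.

## Appendix: Proofs

### Proof of Proposition 1

For a modal operator $O$ and an MCS $w$, write $O(w)=\{\psi\in\mathcal L: O\psi\in w\}$. The first lemma supplies witnesses for the modal formulas missing from $w$.

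**Lemma 1.**

*(a) If $\Box_i\varphi\notin w$, there is an MCS $v$ with $\varphi\notin v$ and $\Box_i(w)\subseteq v$.*

*(b) If $\circledcirc\varphi\notin w$, there is an MCS $v$ with $\varphi\in v$ and $\circledcirc(w)\cap v=\emptyset$.*

*Proof.* (a) By Lindenbaum's lemma, it suffices that $\Box_i(w)\cup\{\neg\varphi\}$ be consistent. If it were not, we would have $\vdash\psi_1\to(\cdots\to(\psi_m\to\varphi))$ for some $\psi_1,\dots,\psi_m\in\Box_i(w)$. Then R1 and $m$ uses of A1 would give $\Box_i\varphi\in w$.

(b) It suffices that $\{\varphi\}\cup\{\neg\psi:\psi\in\circledcirc(w)\}$ be consistent. This follows by taking $\chi=\varphi$ in the following claim: if $\psi_1,\dots,\psi_m\in\circledcirc(w)$ and $\{\chi,\neg\psi_1,\dots,\neg\psi_m\}$ is inconsistent, then $\circledcirc\chi\in w$.

We prove the claim for all $\chi$ by induction on $m$. If $m=0$, then $\vdash\neg\chi$, so $\vdash\circledcirc\neg\neg\chi$ by R2 and $\vdash\circledcirc\chi$ by R3. If $m>0$, the induction hypothesis applied to $\neg\psi_m\wedge\chi$ gives $\circledcirc(\neg\psi_m\wedge\chi)\in w$. Since $\circledcirc\psi_m\in w$, A2 gives $\circledcirc\chi\in w$. ∎

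Next, for all $v$, all $l\in\{0,1\}$ and all $\alpha\in\Sigma\cap\mathcal L_0$,

$$v^l\models\alpha\quad\text{iff}\quad\alpha\in v. \tag{1}$$

For atoms, this is the definition of the valuation. If $\triangle_i\beta\in\Sigma$, then $\beta$ contains no new atom, so it can enter $B_i^v$ only through the first row of the table. Hence $\beta\in B_i^v$ iff $\triangle_i\beta\in v$. Both sides of (1) respect $\neg$ and $\wedge$, which covers the remaining formulas.

The second lemma shows that the witnesses have the required accessibility properties.

**Lemma 2.** *For all MCSs $w,v$ and all $k\in\{0,1\}$:*

*(a) if $w^k\,\mathcal A_i\,v^0$, then $☺_i(w)\cap v\neq\emptyset$;*

*(b) if $w^k\,\mathcal A_i\,v^1$, then $[☺]_i(w)\cap v\neq\emptyset$;*

*(c) if $\Box_i(w)\subseteq v$, then $w^k\,\mathcal E_i\,v^1$.*

*Items (a) and (b) also hold with $\mathcal R_i$ and $☹$ in place of $\mathcal A_i$ and $☺$.*

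*Proof.* Suppose $w^k\,\mathcal A_i\,v^l$, so that $v^l\models\beta$ for some $(\beta\to\mathsf{good}_i)\in B_i^w$. Three rows of the table can produce this implication.

- $\triangle_i(\beta\to\mathsf{good}_i)\in w\cap\Sigma$. Then $\beta\in ☺_i(w)$ by A4. As $\beta\in\Sigma$, we have $\beta\in v$ by (1).
- $\beta=q_\psi$ with $\psi\in ☺_i(w)$. Then $\psi\in v$.
- $\beta=q_\psi\wedge e$ with $\psi\in[☺]_i(w)$. Then $\psi\in v$ and $l=1$.

Item (a) follows because the third case is impossible for $l=0$. Item (b) follows because $☺_i(w)\subseteq[☺]_i(w)$ by A6. For $\mathcal R_i$, the same argument applies with $\mathsf{bad}_i$, A5 and A7.

For (c), assume $\Box_i(w)\subseteq v$. We check that $v^1$ satisfies each member of $B_i^w$.

- It satisfies $e$ by definition.
- If $\triangle_i\alpha\in w\cap\Sigma$, then $\alpha\in\Box_i(w)\subseteq v$ by A3, so $v^1\models\alpha$ by (1).
- If $\Box_i\psi\in w\cap\Sigma$, then $\psi\in v\cap\Sigma$, so $v^1\models q_\psi$.
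- Let $(\beta\to\mathsf{good}_i)\in B_i^w$ and suppose $v^1\models\beta$. Then $w^k\,\mathcal A_i\,v^1$, so (b) gives some $\psi\in v$ with $[☺]_i\psi\in w$. By A10, $(\psi\to\mathsf{good}_i)\in\Box_i(w)\subseteq v$. Hence $\mathsf{good}_i\in v\cap\Sigma$, and $v^1\models\mathsf{good}_i$.
- Members of the form $\beta\to\mathsf{bad}_i$ are checked in the same way, using the $\mathcal R_i$ version of (b) and A11. ∎

*Proof of Proposition 1.* We use induction on $\varphi\in\Sigma$, for all $w$ and $k$ simultaneously. Formulas of $\mathcal L_0$ are covered by (1), and the Boolean cases are immediate. In the remaining cases $\varphi$ is a modal operator applied to some $\psi\in\Sigma$. The induction hypothesis and Definition 6 then give, for all $v$ and $l$,

$$v^l\in\|\psi\|\quad\text{iff}\quad\psi\in v\quad\text{iff}\quad v^l\models q_\psi .$$

Thus $\psi$ and $q_\psi$ hold at the same states of $U_\Sigma$.

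**Case $\varphi=\Box_i\psi$.** If $\varphi\in w$, then $q_\psi\in B_i^w$, so $\varphi$ holds at $w^k$. If $\varphi\notin w$, take $v$ from Lemma 1(a). Then $v^1\notin\|\psi\|$, while $w^k\,\mathcal E_i\,v^1$ by Lemma 2(c). So $\varphi$ fails at $w^k$.

**Case $\varphi=☺_i\psi$.** If $\varphi\in w$, then $(q_\psi\to\mathsf{good}_i)\in B_i^w$, so $\varphi$ holds at $w^k$. If $\varphi\notin w$, take $v$ from Lemma 1(b). Then $v^0\in\|\psi\|$, while $w^k\,\mathcal A_i\,v^0$ is false by Lemma 2(a). So $\varphi$ fails at $w^k$.

**Case $\varphi=[☺]_i\psi$.** If $\varphi\in w$, then $B_i^w$ contains both $e$ and $(q_\psi\wedge e)\to\mathsf{good}_i$. Every epistemic alternative in $\|\psi\|$ satisfies $q_\psi\wedge e$ and is therefore attractive, so $\varphi$ holds at $w^k$.

If $\varphi\notin w$, take $v$ from Lemma 1(b). Then $v^1\in\|\psi\|$, while $w^k\,\mathcal A_i\,v^1$ is false by Lemma 2(b). For each $\chi\in\Box_i(w)$, A8 gives $\neg\chi\in[☺]_i(w)$, so $\neg\chi\notin v$ and $\chi\in v$. Hence $w^k\,\mathcal E_i\,v^1$ by Lemma 2(c), and $\varphi$ fails at $w^k$.

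**Cases $\varphi=☹_i\psi$ and $\varphi=[☹]_i\psi$.** Repeat the last two cases with $☹$, $\mathsf{bad}_i$, $\mathcal R_i$ and A9 in place of $☺$, $\mathsf{good}_i$, $\mathcal A_i$ and A8. ∎

### Proof of Theorem 1

*Soundness.* Fix a model $(S,U)$ and an agent $i$. Let $E$, $A$ and $R$ be the sets of successors of $S$ in $U$ under $\mathcal E_i$, $\mathcal A_i$ and $\mathcal R_i$. A valid formula $\varphi$ has $\|\varphi\|=U$.

The formula $\Box_i\varphi$ says that $E\subseteq\|\varphi\|$, which gives A1 and R1. The formulas $☺_i\varphi$, $☹_i\varphi$, $[☺]_i\varphi$ and $[☹]_i\varphi$ say that $\|\varphi\|$ is included in $A$, $R$, $A\cup(U\setminus E)$ and $R\cup(U\setminus E)$, respectively. This gives R2, R3 and A6–A9. It also gives A2, since $\|\psi\|\subseteq\|\varphi\|\cup\|\neg\varphi\wedge\psi\|$. Axioms A3–A5 follow directly from Definition 2.

Finally, a state in $E\cap A$ satisfies both $\alpha$ and $\alpha\to\mathsf{good}_i$ for some $\alpha$, so it satisfies $\mathsf{good}_i$. This gives A10, and the same argument for $E\cap R$ gives A11.

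*Completeness.* If $\varphi$ is not derivable, then $\neg\varphi$ belongs to some MCS $w$. Let $\Sigma$ consist of the subformulas of $\varphi$ and all $\mathsf{good}_i$ and $\mathsf{bad}_i$. This set is admissible, and by Proposition 1 the model $(w^1,U_\Sigma)\in\mathbf M$ falsifies $\varphi$. ∎

### Proof of Proposition 2

*Item 1.* Let $\Sigma$ consist of the subformulas of $\varphi$ and the special atoms, so that $|\Sigma|\le m$. By Proposition 1, $(w^1,U_\Sigma)\models\varphi$ for any MCS $w$ containing $\varphi$. A state $v^l$ depends only on $v\cap\Sigma$ and $l$, so $|U_\Sigma|\le 2^{m+1}$. Its valuation is finite. Each of its bases consists of $e$ and at most one formula per member of $\Sigma$.

*Item 2.* Let $X$ be a consistent set that leaves infinitely many atoms unused. The subformulas of its members, together with the special atoms, form an admissible set $\Sigma$. By Proposition 1, $(w^1,U_\Sigma)$ satisfies $X$ for any MCS $w\supseteq X$.

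For the last assertion, consider

$$Y=\{\Box_1\bot\}\cup\{\neg\triangle_1\alpha:\alpha\in\mathcal L_0\}.$$

A finite subset of $Y$ holds in any model whose actual state has $B_1=\{r\wedge\neg r\}$, where the atom $r$ does not occur in that subset. So $Y$ is consistent, by soundness. In a model $(S,U)$ of all of $Y$, the base $B_1$ of $S$ would be empty. Then $S\,\mathcal E_1\,S$ and $S\in U$, contradicting $\Box_1\bot$. ∎
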